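# Maximal simultaneous couplings of Brownian motions: reflection groups and zonoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Start a Brownian motion from every point of a compact set $K\subset\mathbf R^d$. The probability that all of them have coalesced by time $t$ is at most the best minorization constant of $K$ at time $t$. We prove that a co-adapted coupling can attain this bound if and only if the convex hull of $K$ is an orthogonal product of points, segments, planar discs, and inscribed $2^k$-gons whose side lengths repeat with period two. For $K$ with at least two points, the least possible probability of non-coalescence can be matched co-adaptedly, to within a factor tending to one as $t\to\infty$, if and only if the convex hull is a zonoid. For every $K$ and each fixed $t$ it can be matched to within a universal factor. The results carry over to the standard Ornstein-Uhlenbeck process.

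**Keywords.** Co-adapted coupling, maximal coupling, small set, minorization condition, reflection group, zonoid.

**AMS Subject Classification.** 60J65, 60J25, 52A21, 20F55.

## 1. Introduction.

This paper asks which small sets of Brownian motion can be certified, with their best constant, by a coupling that does not look into the future.

Roberts and Rosenthal (1996) obtained minorization conditions for one-dimensional diffusions by running a copy of the process from every point of an interval, and reflecting the noise until all the copies have merged. For Brownian motion their coupling gives the best possible constant. They observed that the construction breaks down in higher dimensions, where each pair of copies requires its own mirror, and they introduced pseudo-small sets so as to work with one pair at a time. It is natural to wonder whether some other construction could handle all the copies at once without loss.

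For two copies the situation is well understood. The reflection coupling (Lindvall and Rogers, 1986) is maximal, and it is the only maximal Markovian coupling of two Brownian motions (Hsu and Sturm, 2013). Kuwada (2009) and Banerjee and Kendall (2017) showed that, for more general diffusions, such a coupling forces strong symmetry. Weaker asymptotic forms of optimality for pairs were studied by Burdzy and Kendall (2000). For many copies, Connor (2007) studied maximal coalescent couplings without requiring co-adaptedness. Li and Anantharam (2022) constructed a coupling of all one-dimensional Brownian motions that is nearly maximal for every pair, and showed that it cannot be made exactly so. We know of no earlier classification of the starting sets in $\mathbf R^d$ that admit a maximal co-adapted coupling.

We give this classification (Theorem 1), and the corresponding one for asymptotically maximal couplings (Theorem 2). The answers depend on the shape of the set in an unexpected way. A regular $n$-gon admits a maximal coupling exactly when $n$ is a power of two, and an asymptotically maximal one exactly when $n$ is even. The disc admits a maximal coupling. Balls of dimension three or more do not, though they admit asymptotically maximal ones. We also show that, at any fixed time, co-adaptedness costs at most a universal factor (Theorem 3).

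The results are stated in Section 2. We construct the maximal couplings in Section 3, and prove that no other sets have one in Section 4. Zonoids are treated in Section 5 and general sets in Section 6. Section 7 contains examples, including the Ornstein-Uhlenbeck process. Other drifts are not considered.

## 2. Minorization constants and simultaneous couplings.

Let $p_t(x,z)=(2\pi t)^{-d/2}e^{-|x-z|^2/2t}$. For a non-empty compact set $K\subset\mathbf R^d$, put
$$\epsilon(K,t)=\int\inf_{x\in K}p_t(x,z)\,dz,\qquad q(K,t)=1-\epsilon(K,t).$$
Then $\epsilon(K,t)$ is the largest $\epsilon$ for which $K$ is $(t,\epsilon)$-small. The infimum is attained at the points of $K$ *farthest* from $z$. Hence $q(K,t)$ depends only on the convex hull $\operatorname{conv}K$. It increases with $K$, and it is continuous in $t>0$ and $K$ jointly, where sets carry the Hausdorff metric.

A *co-adapted coupling on $K$* is a family $\{X^x\}_{x\in K}$ of Brownian motions with respect to one common filtration, with $X^x_0=x$. This includes all Markovian couplings. A *coalescence time* is a random time $T$ such that, for each $x,x'\in K$, almost surely $X^x_t=X^{x'}_t$ for all $t\ge T$. In our constructions $T$ will be a stopping time, and a single null set will serve for all pairs.

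On $\{T\le t\}$, the law of the common position at time $t$ is dominated by $p_t(x,z)\,dz$ for every $x\in K$. Therefore
$$q^*(K,t):=\inf\mathbf P(T>t)\ \ge\ q(K,t),\tag{1}$$
where the infimum is over co-adapted couplings on $K$ and their coalescence times. Without co-adaptedness, equality at a given $t$ could be arranged by choosing the endpoints first and filling in Brownian bridges. Both $q$ and $q^*$ are invariant under isometries and under $(K,t)\mapsto(cK,c^2t)$.

**Definition.** A *dyadic polygon* is the convex hull of $2^k$ points on a circle, $k\ge2$, which cut the circle into arcs of lengths $a,b,a,b,\dots,a,b$. (We allow $a=b$.) A *dyadic body* is a set isometric to a Cartesian product of points, segments, dyadic polygons and planar discs.

**Theorem 1.** *For a non-empty compact set $K\subset\mathbf R^d$, the following are equivalent.*

*(a) Some co-adapted coupling on $K$ has $\mathbf P(T>t)=q(K,t)$ for all $t>0$.*

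*(b) $q^*(K,t)=q(K,t)$ for some $t>0$.*

*(c) $\operatorname{conv}K$ is a dyadic body.*

When $\operatorname{conv}K$ is a polytope, (c) says that its vertices form an orbit of a finite reflection group whose order is a power of two.

For the next result, let $h_K(\theta)=\sup_{x\in K}x\cdot\theta$. The *Gaussian width* of $K$ is $w(K)=\mathbf E\,h_K(G)$, where $G$ is standard normal in $\mathbf R^d$. A *zonoid* is a Hausdorff limit of finite Minkowski sums of segments. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Let $K\subset\mathbf R^d$ be compact, with at least two points. If $\operatorname{conv}K$ is a zonoid, then some co-adapted coupling on $K$ has*
$$\mathbf P(T\le t)=2\Phi\Big(-w(K)\sqrt{\tfrac{\pi}{2t}}\Big),\qquad t>0,\tag{2}$$
*and this coupling satisfies $\mathbf P(T>t)/q(K,t)\to1$ as $t\to\infty$. If $\operatorname{conv}K$ is not a zonoid, then*
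$$\liminf_{t\to\infty}\ q^*(K,t)/q(K,t)>1.$$

**Theorem 3.** *There is a universal constant $C$ such that $q^*(K,t)\le C\,q(K,t)$ for all $d$, all non-empty compact $K\subset\mathbf R^d$, and all $t>0$.*

The coupling used for Theorem 3 depends on $t$.

The proofs occupy Sections 3 to 6. They use the following standard fact. Given the past at a finite stopping time, the future of a countable co-adapted family is almost surely a co-adapted coupling from the current positions. In particular (1) may be applied conditionally. We also need an estimate of $q$.

**Lemma 4.** *With $w=w(K)$, we have $\operatorname{diam}K\le\sqrt{2\pi}\,w$, and*
$$w-4w^2\le q(K,1)\le w+\pi w^2,\qquad q(K,1)\ge\tfrac12\min(w,\tfrac18).$$
*In particular $\sqrt t\,q(K,t)\to w(K)$ as $t\to\infty$.*

**Proof.** The first claim holds because $w(\{x,x'\})=|x-x'|/\sqrt{2\pi}$. Translate so that $0\in K$. Then $q(K,1)=\mathbf E(1-e^{-J})$, where $J=\sup_{x\in K}(x\cdot G+|x|^2/2)$, and
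$$0\le h_K(G)\le J\le h_K(G)+\pi w^2.$$
The Gaussian Poincaré inequality gives $\mathbf E\,h_K(G)^2\le w^2+(\operatorname{diam}K)^2\le8w^2$. The two-sided bound now follows from $r-r^2/2\le1-e^{-r}\le r$. For the next bound, shrink $\operatorname{conv}K$ towards $0$ until its width is $\min(w,1/8)$. The limit follows by scaling. ∎

## 3. Maximal couplings for polygons and discs.

The idea is to give all the extreme particles the same radial motion, and to halve their number repeatedly by reflecting their angles. The angular part is a version, on the circle, of the dyadic coupling which Li and Anantharam (2022) constructed on the line.

**Proposition 5.** *If $K$ is a dyadic polygon or a disc in the plane, then statement (a) of Theorem 1 holds.*

**Proof.** Identify the plane with $\mathbf C$, and take the circumscribed circle to be the unit circle.

*The angles.* Put $\delta_j=\pi/2^j$ for $j\ge0$. During *stage $j$* we have a grid $\Gamma_j$, which is a translate of $\delta_j\mathbf Z$, and one angle in each open interval of this grid. Neighbouring angles are mirror images in the grid point between them. Modulo $2\pi$ there are $2^{j+1}$ angles. One angle moves as a Brownian motion, and the others move with it by reflection.

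The stage ends when the angles reach the grid. They do so simultaneously, and merge in pairs at every second grid point. If $j\ge1$, the remaining grid points form $\Gamma_{j-1}$. The merged angles are the midpoints of its intervals, and stage $j-1$ begins. After stage $0$ all the angles agree modulo $2\pi$, and they then move together.

For a dyadic polygon with $2^k$ vertices, we start in stage $k-1$ with the angles of the vertices. The grid consists of the midpoints of the arcs.

For the disc there is no first stage. For each $j\ge0$, take an independent Brownian path started at $0$ and stopped on leaving $(-\delta_j/2,\delta_j/2)$. The mean durations $\delta_j^2/4$ are summable. So we may concatenate these pieces in the order $\dots,2,1,0$, and follow them by an independent Brownian motion. Call the resulting continuous path $\beta$, with $\beta_0=0$, and let $\tau_j$ be the time at which piece $j$ begins.

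After $\tau_j$, the increments of $\beta$ form a Brownian motion independent of the earlier pieces, and the later junctions are stopping times for it. Since $\tau_j\to0$, it follows that $\beta$ is a Brownian motion in the filtration generated by $\beta$ and the junctions that have occurred so far. The grids $\Gamma_j=\beta_{\tau_j}+\delta_j/2+\delta_j\mathbf Z$ are nested in the manner described above, with $\beta$ as one of the angles.

For $\phi\in\mathbf R$, let $\theta^\phi$ be, during stage $j$, the angle in the half-open interval of $\Gamma_j$ that contains $\phi$. This process is continuous across the junctions, and $|\theta^\phi-\phi|\le\delta_j$ during stage $j$. Also $d\theta^\phi=\pm d\beta$, with a sign known at the start of each stage. Hence $\theta^\phi$ is a Brownian motion started at $\phi$.

*The extreme particles.* In both cases, let $\gamma$ be an independent real Brownian motion started at $0$. For each angle $\theta$, form $e^{\gamma+i\theta}$, and change time by the inverse of $\int_0^\cdot e^{2\gamma}$. The clock is the same for all the angles. By the skew-product representation (Revuz and Yor, 1999, Chapter V), we obtain planar Brownian motions in a common filtration, one from each extreme point of $K$.

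Let $T$ be the time, on the new clock, at which stage $0$ ends. Let $\Pi_t$ be the convex hull of these particles at time $t$. It is continuous in $t$, it has finitely many vertices for $t>0$, and $\Pi_0=K$.

*The other particles.* A particle started in the interior of $K$ copies the increments of one fixed extreme particle until it hits $\partial\Pi_t$. This happens by time $T$, because $\Pi_T$ is a point. A particle at a vertex follows that vertex. A particle inside an edge copies the increments of one endpoint until it meets the other endpoint, which it then follows.

The two endpoints of an edge remain mirror images in a fixed line until they merge. So their difference keeps its direction, and the particle stays between them until the meeting, which occurs by time $T$. Each process so defined is a Brownian motion in the common filtration, and all of them agree from time $T$ on.

*Maximality.* Fix $0<u<t$. On $\{T>u\}$, let $X^1,\dots,X^n$ be the distinct extreme particles at time $u$. Let $A_1,\dots,A_n$ be the open sectors of the current grid which contain them. Until time $T$, the particle $X^i$ lies in an open sector of angle at most $\pi$ which contains $A_i$. In particular it is not in $-A_i$.

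The events $\{X^i_t\in-A_i\}$ are therefore contained in $\{T\le t\}$, and consequently they are disjoint. The sectors $-A_i$ cover the plane up to a null set, so
$$\mathbf P(T\le t\mid\mathcal F_u)\ \ge\ \sum_i\int_{-A_i}p_{t-u}(X^i_u,z)\,dz\ \ge\ \epsilon(\Pi_u,t-u).$$
The resulting inequality is trivial on $\{T\le u\}$. Taking expectations and letting $u\downarrow0$ gives $\mathbf P(T\le t)\ge\epsilon(K,t)$. The reverse inequality is (1). ∎

## 4. Farthest-point cells and reflection groups.

We prove the converse in a form that is stable under limits, since this is needed for Theorem 2.

**Proposition 6.** *Suppose that finite sets $L_n\subset\mathbf R^d$ converge to a non-empty compact set $K$, and that $q^*(L_n,1)-q(L_n,1)\to0$. Then $\operatorname{conv}K$ is a dyadic body.*

For two particles, maximality forces the mirror between them to stay fixed (Hsu and Sturm, 2013; Kuwada, 2009). For many particles the corresponding object is the farthest-point Voronoi diagram. Given a countable set $S$, define the *cell* of $x\in S$ to be
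$$V(x)=\{z:\ |x-z|\ge|x'-z|\text{ for all }x'\in S\}.$$
This is a closed convex set. Its *recession cone* consists of the vectors $v$ with $V(x)+v\subseteq V(x)$.

**Definition.** A bounded countable set $S$ is *rigid* if the following hold.

(R1) The cells form a locally finite cover of $\mathbf R^d$. Each cell is non-empty, and its recession cone has non-empty interior.

(R2) For some $t_0>0$ there is a co-adapted coupling on $S$ such that, almost surely, $|X^x_u-z|\ge|X^{x'}_u-z|$ for all $x,x'\in S$, $z\in V(x)$ and $u<t_0$.

Under (R1), the cells are the domains of linearity of the convex function $z\mapsto\max_{x\in S}(|x|^2-2x\cdot z)$. They therefore form a locally finite polyhedral complex. We call its faces of dimension $d-1$ *facets*, and those of dimension $d-2$ *ridges*. Reflection in a hyperplane $H$ is denoted by $r_H$. Composing the reflections met on a circuit of cells is a device used by Manecke and Sanyal (2020) to study inscribed polytopes. Here the reflections must also remain consistent after particles collide, and that is the source of the powers of two.

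**Lemma 7.** *If $S$ is rigid, then the facets containing any given ridge are equally spaced around it, and their number is $2^k$ for some $k\ge2$.*

**Proof.** Suppose first that $V(x)$ and $V(x')$ share a facet, spanning a hyperplane $H$. By (R2), $X^x_u$ and $X^{x'}_u$ are equidistant from every point of the facet, and hence from every point of $H$. So at each time they are either equal or mirror images in $H$. By continuity they are mirror images until they first meet.

Take $z$ in the interior of $V(x)$, so that $z\notin H$. Then $|X^x_u-z|^2-|X^{x'}_u-z|^2$ is a non-negative continuous martingale. It stays at zero after the meeting, so the two particles stay together.

Now choose coordinates $\mathbf R^d=\mathbf C\times\mathbf R^{d-2}$ in which the given ridge spans $\{0\}\times\mathbf R^{d-2}$. The points whose cells contain the ridge have the form
$$x_i=(\rho e^{\mathrm i\theta_i},\xi),\qquad\theta_1<\dots<\theta_m<\theta_{m+1}:=\theta_1+2\pi,$$
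with $\rho>0$ and $m\ge3$. Near the ridge their cells are wedges. Consecutive cells share a facet, which leaves the ridge in the direction $\pi+(\theta_i+\theta_{i+1})/2$.

By the first part of the proof, $X^{x_i}_u=(\rho_ue^{\mathrm i\theta_i(u)},\xi_u)$, where $\rho_u>0$ and $\xi_u$ do not depend on $i$, and the angles are continuous. The sum $\theta_i(u)+\theta_{i+1}(u)$ is constant until the *gap* $\theta_{i+1}(u)-\theta_i(u)$ reaches $0$ or $2\pi$. From then on the gap is constant. The gaps are thus non-negative, and their sum is $2\pi$.

Call a cyclic list of positive numbers *reachable* if there is a stopping time at which, with positive probability, the time is less than $t_0$ and the positive gaps form that list. We claim that a reachable list of length $n\ge2$ has period two, and that $n$ is a power of two.

The claim is trivial for $n=2$. Let $n\ge3$, and argue by induction. From the stopping time until another gap closes, the $n$ clusters of particles have angular increments alternately equal to $\Delta$ and $-\Delta$. Here $\Delta$ is the increment of the angle of a planar Brownian motion, so it is not identically zero. Going once around the circle shows that $n$ is even, say $n=2l$ with $l\ge2$.

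Write the list as $a_1,b_1,\dots,a_l,b_l$, and put $\alpha=\min a_i$ and $\beta=\min b_i$. With a suitable sign for $\Delta$, the gaps evolve as $a_i+2\Delta$ and $b_i-2\Delta$ until $2\Delta$ leaves $(-\alpha,\beta)$. Each of the two exits has positive probability of occurring before time $t_0$. Hence the lists
$$P=(a_i+\beta,\ b_i-\beta)_{i\le l},\qquad Q=(a_i-\alpha,\ b_i+\alpha)_{i\le l},$$
with their zeros deleted, are both reachable.

Their lengths lie in $[l,2l)$, and by induction these lengths are powers of two. This interval contains only one power of two, so $P$ and $Q$ have the same length $n'$. Both have period two. Thus any two consecutive entries of either list have sum $c=4\pi/n'$.

Consider adjacent entries $a$ and $b$ of the original list. If $b>\beta$, then $a+\beta$ and $b-\beta$ are consecutive entries of $P$, so $a+b=c$. If $b=\beta$, then $a+b$ is a single entry of $P$, so $a+b<c$. Using $Q$ in the same way, we obtain
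$$b=\beta\iff a+b<c\iff a=\alpha .$$
Starting from a minimal entry and going around the circle, we find that $a_i=\alpha$ and $b_i=\beta$ for all $i$. Then $n=2n'$, and the claim is proved.

The initial list of gaps is reachable. So $m$ is a power of two, and the angles $(\theta_{i+2}-\theta_i)/2$ between consecutive facets all equal $2\pi/m$. ∎

**Lemma 8.** *If $S$ is rigid, then $\operatorname{conv}S$ is a dyadic body.*

**Proof.** Let $\mathcal H$ be the set of hyperplanes spanned by facets. We first show that each $H\in\mathcal H$ is a union of facets. Removing from $H$ the faces of dimension at most $d-3$ leaves a connected dense subset $H^\circ$. The union of the facets lying in $H$ is closed. Its intersection with $H^\circ$ is also open in $H^\circ$, because by Lemma 7 each facet is continued across each of its ridges by an opposite facet. So this union is all of $H$.

It follows that $\mathcal H$ is locally finite, and that the cells are the closed chambers of $\mathcal H$. No two members of $\mathcal H$ are parallel, since a cell between them would violate (R1). Thus, for distinct $H,H'\in\mathcal H$, the intersection $H\cap H'$ contains a ridge. Lemma 7 now shows that $r_HH'\in\mathcal H$, and that the order of $r_Hr_{H'}$ is a power of two. In particular, the group $\mathcal W$ generated by these reflections permutes the cells.

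Write $x(V)$ for the point of $S$ whose cell is $V$. If $V$ and $V'$ share a facet in $H'$, then $x(V')=r_{H'}x(V)$. We claim that $x(r_HV)=r_Hx(V)$ for all $H$ and $V$. This is true when $V$ has a facet in $H$. It passes from $V$ to its neighbour $V'$ across $H'$, because
$$x(r_HV')=r_{r_HH'}\,x(r_HV)=(r_Hr_{H'}r_H)\,r_Hx(V)=r_Hx(V').$$
Any two cells are joined by a chain of neighbours. So the claim holds, and $S$ is a single orbit of $\mathcal W$.

The group $\mathcal W$ therefore fixes the centre of the smallest closed ball containing $S$. Every member of $\mathcal H$ passes through this centre, so $\mathcal H$ is finite. Its unit normals form a root system, and $\mathcal W$ is a finite reflection group whose Coxeter labels are all powers of two.

A connected Coxeter graph of finite type with at least three nodes has an edge labelled $3$ (Humphreys, 1990, Chapter 2). Hence $\mathcal W$ is an orthogonal product of groups of order two acting on lines, and dihedral groups of order $2^k$ acting on planes. The orbits of these factors are points, pairs of points, and vertex sets of dyadic polygons. ∎

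It remains to show that a maximal coupling turns its starting set, instantly, into a rigid one.

**Proof of Proposition 6.** *Step 1: a limiting coupling.* Let $Y$ be the set of points with dyadic rational coordinates. For $y\in Y$, choose a point $x(y)\in K$ farthest from $y$, and points $x_n(y)\in L_n$ converging to it. Take co-adapted couplings on $L_n$ with $\mathbf P(T>1)\le q^*(L_n,1)+1/n$.

The laws of $\{X^{x_n(y)}\}_{y\in Y}$ on $C([0,1],\mathbf R^d)^Y$ are tight. Let $\{Z^y\}_{y\in Y}$ be a subsequential limit. Independence is preserved by weak limits, so each $Z^y$ is a Brownian motion from $x(y)$ in the filtration of the whole family. The event $E$ that all the $Z^y_1$ agree is closed. Hence $\mathbf P(E)\ge\epsilon(K,1)$.

*Step 2: farthest particles stay farthest.* For $0\le s<1$, put
$$S_s=\{Z^y_s:y\in Y\},\qquad\mu_s(z)=\inf_{y\in Y}p_{1-s}(Z^y_s,z).$$
For fixed $s$, the function $\mu_s$ is continuous and bounded by a constant. (It vanishes if $S_s$ is unbounded.) For fixed $z$, it is a supermartingale, being an infimum of martingales. Moreover $\mu_0(z)=\inf_{x\in K}p_1(x,z)$ for $z\in Y$, and hence for all $z$. The argument for (1), applied conditionally at time $s$, gives
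$$\int\mu_0(z)\,dz\ \le\ \mathbf P(E)\ \le\ \int\mathbf E\,\mu_s(z)\,dz\ \le\ \int\mu_0(z)\,dz.$$
By continuity, $\mathbf E\,\mu_s(z)=\mu_0(z)$ for every $z$. So $\mu_s(z)$ is a martingale.

Let $V^y_s$ be the cell of $Z^y_s$ in $S_s$. The non-negative martingale $N_s(z)=p_{1-s}(Z^y_s,z)-\mu_s(z)$ vanishes exactly when $z\in V^y_s$. Let $u\le s$, and let $\xi$ be an $\mathcal F_u$-measurable random point. Approximating $\xi$ by countably valued variables gives $\mathbf E(N_s(\xi)\mid\mathcal F_u)=N_u(\xi)$. Thus, almost surely,
$$\xi\in V^y_u\quad\Longrightarrow\quad\xi\in V^y_s.\tag{3}$$

In particular $y\in V^y_s$, and so $S_s$ is bounded. By the triangle inequality, $V^y_u$ also contains $y+\lambda(y-Z^y_u)$ for every $\lambda\ge0$. Applying (3) for integer $\lambda$, we conclude that for each $u\le s$, almost surely,
$$y-Z^y_u\ \text{ belongs to the recession cone of }V^y_s.\tag{4}$$

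*Step 3: local finiteness.* Fix $0<s<1$. For a cell $V$, let $\omega(V)$ be the volume of the part of its recession cone in the unit ball. Put $v_i=y-Z^y_{is/(4d)}$ for $1\le i\le4d$, and $M=\max_i|v_i|$. Divide these vectors into four consecutive blocks of $d$, and let $D_1,\dots,D_4$ be the absolute determinants of the blocks. By (4), $\omega(V^y_s)\ge D_j/(d!\,M^d)$ for each $j$. Hence
$$1/\omega(V^y_s)\le d!\,M^d\,(D_1D_2D_3D_4)^{-1/4}.$$

Each $D_j$ is the product, over its block, of the distances from $v_i$ to the span of the preceding vectors of the block. Given the past at time $(i-1)s/(4d)$, such a distance is at least the absolute value of a normal variable of variance $s/(4d)$. Its conditional moment of order $-1/2$ is therefore bounded by a constant $c=c(s,d)$, whatever the mean of that variable. It follows that $\mathbf E(D_1D_2D_3D_4)^{-1/2}\le c^{4d}$. By the Cauchy-Schwarz inequality, $\mathbf E(1/\omega(V^y_s))$ is bounded as $y$ ranges over any bounded subset of $Y$. In particular all the recession cones have non-empty interior.

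Let $B(r)$ be the ball of radius $r$ about the origin. A cell $V$ that meets $B(r)$ has volume at least $\omega(V)$ inside $B(r+1)$. If $y\in Y$ is interior to $V$, then $y$ has a unique farthest point in $S_s$, so $V^y_s=V$. Counting lattice points, we find that the number of cells meeting $B(r)$ is at most
$$\liminf_{n\to\infty}\ 2^{-nd}\sum_{y\in2^{-n}\mathbf Z^d\cap B(r+1)}\frac1{\omega(V^y_s)}.$$
This has finite mean by Fatou's lemma. So the cells are almost surely locally finite. Their union is then closed, and it contains $Y$. Thus $S_s$ satisfies (R1).

*Step 4: conclusion.* By (3) and path continuity, almost surely every point of $Y\cap V^y_s$ stays in $V^y_{s'}$ for all $s\le s'<1$. These points are dense in $V^y_s$, so $V^y_s\subseteq V^y_{s'}$. Condition on $\mathcal F_s$, and keep one label $y$ for each point of $S_s$. The resulting coupling satisfies (R2) with $t_0=1-s$. By Lemma 8, $\operatorname{conv}S_s$ is almost surely a dyadic body.

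Fix an outcome for which this holds along a sequence $s\downarrow0$. The greatest distance from $y\in Y$ to $S_s$ is $|Z^y_s-y|$, which tends to $|x(y)-y|$. So a subsequence of the bodies $\operatorname{conv}S_s$ converges, and its limit has the same greatest-distance function $R(\cdot)$ as $K$. Since $h_K(\theta)=\lim_{\lambda\to\infty}(R(-\lambda\theta)-\lambda)$ for unit vectors $\theta$, the limit is $\operatorname{conv}K$.

Finally, a limit of dyadic bodies is a dyadic body. Indeed, along a subsequence the orthogonal decompositions and the individual factors converge, and a limit of dyadic polygons is a point, a segment, a dyadic polygon or a disc. ∎

**Proof of Theorem 1.** Clearly (a) implies (b). Assume (b), with $t=1$ after scaling, and take finite sets $L_n\subseteq K$ converging to $K$. Then
$$q(L_n,1)\le q^*(L_n,1)\le q^*(K,1)=q(K,1),$$
and $q(L_n,1)\to q(K,1)$. Proposition 6 gives (c).

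Now assume (c). It is enough to construct the coupling on $\operatorname{conv}K$. Since $\epsilon(K_1\times K_2,t)=\epsilon(K_1,t)\,\epsilon(K_2,t)$, we may couple the factors independently. Points are trivial, and Proposition 5 covers the planar factors. For a segment $[a,b]\subset\mathbf R$ we use the coupling of Roberts and Rosenthal (1996): each particle takes the increments of $-X^b$ until it meets $X^b$. This gives $\mathbf P(T\le t)=2\Phi(-(b-a)/(2\sqrt t))=\epsilon([a,b],t)$. ∎

## 5. Zonoids and large times.

Define
$$\zeta(L)=\inf\{w(Z):\ Z\supseteq L,\ Z\text{ a zonoid}\}.$$
Balls are zonoids, and zonoids are closed under Minkowski sums and limits (Bolker, 1969; Schneider, 2014, Section 3.5). The width $w$ is additive under Minkowski sums. It follows that $\zeta$ is translation invariant, positively homogeneous and Lipschitz in the Hausdorff metric, and that $\zeta(\{x_1,\dots,x_n\})$ is a convex function of $(x_1,\dots,x_n)$.

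The infimum is attained, by compactness, and $w$ is strictly increasing on compact convex sets. Hence $\zeta(L)\ge w(L)$, with equality exactly when $\operatorname{conv}L$ is a zonoid. Centrally symmetric planar convex bodies are zonoids, so every dyadic body is a zonoid.

**Lemma 9.** *Let $0<\eta<1/16$ and $\kappa=(1+\eta)/(1-8\eta)$. There is $A=A(\eta,d)<\infty$ such that every finite $L\subset\mathbf R^d$ with $q(L,1)=\eta$ satisfies*
$$\zeta(L)\le\kappa\eta+A\,\big(q^*(L,1)-\eta\big).$$

**Proof.** For such a set, Lemma 4 gives first $w(L)\le2\eta$, and then $w(L)\le\eta/(1-8\eta)$. In particular $\operatorname{diam}L$ and $\zeta(L)$ are bounded.

Suppose that the inequality fails with $A=n$ for a set $L_n$, for every $n$. Then $q^*(L_n,1)\to\eta$. After translation, a subsequence of the $L_n$ converges, and by Proposition 6 the convex hull of the limit is a zonoid. Along this subsequence $\zeta(L_n)-w(L_n)\to0$. This contradicts $\zeta(L_n)>\kappa\eta$. ∎

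**Proof of Theorem 2.** *The construction.* Let $Z=\operatorname{conv}K$ be a zonoid. After a translation, $h_Z(\theta)=\int(v\cdot\theta)^+\,\nu(dv)$ for a finite measure $\nu$ on the unit sphere (Schneider, 2014, Section 3.5). The mass of $\nu$ is $\ell=\sqrt{2\pi}\,w(K)$.

Choose a Borel map $u$ from $[0,\infty)$ to the sphere which carries Lebesgue measure on $[0,\ell)$ to $\nu$. By Lyapunov's convexity theorem, the set of integrals $\int_Iu(r)\,dr$, over Borel sets $I\subseteq[0,\ell)$, is compact and convex. Its support function is $h_Z$, so it equals $Z$. For each $x\in Z$, choose $I(x)$ with $x=\int_{I(x)}u(r)\,dr$, taking $I(0)=\emptyset$.

Let $B$ and $W$ be independent Brownian motions in $\mathbf R^d$ and $\mathbf R$, started at $0$. Put $M_t=\max_{s\le t}2W_s$ and $\mathbf n_t=u(M_t)$, and define
$$dX^x_t=dB_t-(\mathbf n_t\cdot dB_t)\,\mathbf n_t+\big(1-2\,\mathbf 1_{I(x)}(M_t)\big)\,\mathbf n_t\,dW_t,\qquad X^x_0=x.$$
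These are Brownian motions, by Lévy's characterization. At each time all the mirrors in use are parallel.

We use the identity of Azéma and Yor (1979): for bounded Borel $f$,
$$\int_0^tf(M_s)\,d(2W_s)=\int_0^{M_t}f(r)\,dr-f(M_t)(M_t-2W_t).$$
(For smooth $f$ this is Itô's formula, and a monotone class argument gives the general case.) With $f=\mathbf 1_{I(x)}u$, it yields
$$X^x_t-X^0_t=\int_{I(x)\cap[M_t,\infty)}u(r)\,dr+\mathbf 1_{I(x)}(M_t)\,(M_t-2W_t)\,\mathbf n_t .$$
The right side is continuous in $t$, and we use it to define versions of all the $X^x$ at once. It vanishes for every $x$ from the time $T$ at which $2W$ first reaches $\ell$. The reflection principle gives (2). Hence $\sqrt t\,\mathbf P(T>t)\to w(K)$, and Lemma 4 shows that $\mathbf P(T>t)/q(K,t)\to1$.

*The converse.* Fix $\eta$, $\kappa$ and $A$ as in Lemma 9, and take $t$ so large that $q(K,t)<\eta$. Consider a co-adapted coupling on $K$ and a finite subset $L\subseteq K$. Put $L_s=\{X^x_s:x\in L\}$, and let $D$ be the event that $L_t$ has more than one point.

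The process $Q_s=q(L_s,t-s)$, $s<t$, is continuous and starts below $\eta$. It is a submartingale, because $1-Q_s$ is an integral of minima of martingales. On $D$ it tends to $1$ as $s\uparrow t$. Off $D$ it tends to $0$, since $Q_s\le\mathbf P(D\mid\mathcal F_s)\to\mathbf 1_D$.

Let $\tau$ be the first time at which $Q_s=\eta$, with $\tau=t$ if there is none. On $\{\tau<t\}$ we have $\mathbf P(D\mid\mathcal F_\tau)\ge q^*(L_\tau,t-\tau)\ge\eta$. Together with optional stopping, this gives
$$q(L,t)\ \le\ \eta\,\mathbf P(\tau<t)\ \le\ \mathbf P(D).\tag{5}$$

On $\{\tau=t\}$ the set $L_\tau$ is a point. On $\{\tau<t\}$, Lemma 9 applies to $L_\tau/\sqrt{t-\tau}$. Thus
$$\zeta(L_\tau)\le\sqrt t\,\Big(\kappa\eta+A\big(\mathbf P(D\mid\mathcal F_\tau)-\eta\big)\Big)\mathbf 1_{\tau<t}.$$
By convexity and optional stopping, $\zeta(L)\le\mathbf E\,\zeta(L_\tau)$. Using (5), we obtain
$$\zeta(L)\le\sqrt t\,\Big(\kappa\,\mathbf P(D)+A\big(\mathbf P(D)-q(L,t)\big)\Big).$$
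Now $\mathbf P(D)\le\mathbf P(T>t)$. Letting $L$ tend to $K$ and optimizing over couplings gives
$$\zeta(K)\le\kappa\sqrt t\,q^*(K,t)+A\sqrt t\,\big(q^*(K,t)-q(K,t)\big).$$

Suppose that $q^*(K,t)/q(K,t)\to1$ along some sequence $t\to\infty$. Then Lemma 4 yields $\zeta(K)\le\kappa\,w(K)$. Letting $\eta\downarrow0$, we get $\zeta(K)=w(K)$, so $\operatorname{conv}K$ is a zonoid. ∎

## 6. A dimension-free bound for general sets.

For a general set we keep each particle on a fixed ray from one base particle. An auxiliary Brownian motion then dilates the whole configuration, slowly enough that its shape is only slightly disturbed.

**Proof of Theorem 3.** We may assume that $t=1$, $0\in K$ and $w=w(K)>0$. By Lemma 4 and the bound $q^*\le1$, it suffices to prove that $q^*(K,1)\le C'w$ for a universal $C'$.

Put $v_*=\frac12(3/32)^3$. Let $f(v)=v-8v^{4/3}$ for $0\le v\le2v_*$, and let $f(v)=f(2v_*)$ for larger $v$. Then $0\le f'\le1$ and $0<f(v_*)<1$.

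Let $B$ and $W$ be independent Brownian motions in $\mathbf R^d$ and $\mathbf R$, started at $0$. We construct $X^x=B+\lambda^xx$ in rounds. Round $n$ starts at a stopping time $t_n$, at which $0\le\lambda^x\le\Lambda_n$ for all $x\in K$. Initially $t_0=0$ and $\lambda^x=\Lambda_0=1$. Write $v_n=\Lambda_nw$.

If $v_n=0$, the particles have coalesced and all later rounds have length zero. At the first index $N$ with $v_N>v_*$, we give up: we set $T=\infty$ and let all the particles copy the increments of $B$.

In the remaining case put $v=v_n$ and $k=v^{-2/3}$, and let $B'$ and $W'$ be the increments of $B$ and $W$ since time $t_n$. Consider a particle with $X^x_{t_n}-B_{t_n}=z$. By Lemma 4, $k|z|\le\sqrt{2\pi}\,v^{1/3}<1$. During the round, set
$$X^x-B=\big(1+kW'-c_z\,z\cdot B'\big)\,z,\qquad c_z=\frac{k^2}{1+\sqrt{1-k^2|z|^2}}\le k^2,$$
with the bracket stopped when it reaches zero. Since $(1-c_z|z|^2)^2+k^2|z|^2=1$, the particle moves as a Brownian motion.

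The round lasts until $kW'$ reaches $\pm1$. Its length $\sigma$ is independent of $B'$, and has mean $k^{-2}=v^{4/3}$. (All expectations for a round are conditional on its start.) The variable $\xi=1+kW'_\sigma$ equals $0$ or $2$ with equal probabilities. Since $h_K\ge0$, we may take
$$\Lambda_{n+1}=\Lambda_n\big(\xi+k^2\Lambda_nh_K(-B'_\sigma)\big).$$
Thus $v_{n+1}=\xi v+U$, where $U\ge0$ and $\mathbf EU=k^2v^2\,\mathbf E\sqrt\sigma\le v^{4/3}$. Because $8(2^{1/3}-1)>2$,
$$\mathbf E\big(f(v_{n+1})+\sigma\big)\ \le\ \tfrac12f(2v)+2v^{4/3}\ \le\ f(v).$$

So $f(v_{n\wedge N})+t_{n\wedge N}$ is a non-negative supermartingale, with initial value at most $w$. In particular the total length of the rounds has mean $\mathbf E\sum_{n<N}v_n^{4/3}\le w$. On $\{N=\infty\}$, therefore, $T=\lim t_n$ is finite and $v_n\to0$.

During round $n$ we have $w\lambda^x\le2v_n+v_n^{2/3}h_K(-B')/w$ for all $x$. So on $\{N=\infty\}$ all the particles converge uniformly to $B_T$, and we let them follow $B$ afterwards. This defines a co-adapted coupling. On $\{T>1\}$ the limit of the supermartingale is at least $f(v_*)$. Hence $\mathbf P(T>1)\le w/f(v_*)$. ∎

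## 7. Examples.

### 7.1. Finite sets.

In the plane, the zonoids are exactly the centrally symmetric compact convex sets. The statements about regular polygons in Section 1 therefore follow from Theorems 1 and 2. Three Brownian motions with non-collinear starting points have no co-adapted coupling that is even asymptotically maximal, although each pair of them has a maximal one.

On the other hand, a set $K$ of $n$ points has $w(K)\le\sqrt{2\log n}\,\operatorname{diam}K$. The proof of Theorem 3 then gives, in every dimension,
$$q^*(K,t)\le C'\operatorname{diam}K\,\sqrt{(2\log n)/t}.$$

### 7.2. Balls.

For the disc of radius $R$ centred at the origin, the greatest distance from $z$ is $|z|+R$. The coupling of Section 3 therefore merges the whole disc by time $t$ with probability
$$\epsilon(K,t)=e^{-R^2/2t}-R\sqrt{2\pi/t}\ \Phi(-R/\sqrt t).$$

A ball of dimension $d\ge3$ is not a dyadic body, so $q^*(K,t)>q(K,t)$ for every $t>0$. It is a zonoid, however, and $w(K)=R\,\mathbf E|G|\le R\sqrt d$. Theorem 2 gives an asymptotically maximal coupling with
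$$\mathbf P(T\le t)\ge2\Phi\big(-R\sqrt{\pi d/(2t)}\big).$$
For comparison, the best pseudo-smallness constant of the ball is $2\Phi(-R/\sqrt t)$. For large $t$, reaching a given failure probability thus takes a factor of order $d$ longer for the whole ball than for a pair. By Lemma 4, no coupling, co-adapted or not, can avoid this factor.

### 7.3. The Ornstein-Uhlenbeck process.

The Langevin diffusion $dX_t=-\frac12X_t\,dt+dB_t$ on $\mathbf R^d$ can be written as $X_t=e^{-t/2}\tilde X_{e^t-1}$, where $\tilde X$ is a Brownian motion with the same starting point. This transformation preserves co-adaptedness, coalescence and minorization constants. So Theorems 1, 2 and 3 hold for this process, with $t$ replaced by $e^t-1$ in the formulas. In particular, a co-adapted coupling attains the best minorization constant of a compact set exactly when its convex hull is a dyadic body.

## REFERENCES

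J. Azéma and M. Yor (1979), Une solution simple au problème de Skorokhod. Séminaire de Probabilités XIII, Lecture Notes in Math. **721**, 90-115.

S. Banerjee and W.S. Kendall (2017), Rigidity for Markovian maximal couplings of elliptic diffusions. Prob. Th. Rel. Fields **168**, 55-112.

E.D. Bolker (1969), A class of convex bodies. Trans. Amer. Math. Soc. **145**, 323-345.

K. Burdzy and W.S. Kendall (2000), Efficient Markovian couplings: examples and counterexamples. Ann. Appl. Prob. **10**, 362-409.

S.B. Connor (2007), Coupling: cutoffs, CFTP and tameness. Ph.D. thesis, University of Warwick.

E.P. Hsu and K.-T. Sturm (2013), Maximal coupling of Euclidean Brownian motions. Commun. Math. Stat. **1**, 93-104.

J.E. Humphreys (1990), Reflection groups and Coxeter groups. Cambridge University Press.

K. Kuwada (2009), Characterization of maximal Markovian couplings for diffusion processes. Electron. J. Prob. **14**, 633-662.

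C.T. Li and V. Anantharam (2022), Pairwise near-maximal grand coupling of Brownian motions. Ann. Inst. H. Poincaré Prob. Stat. **58**, 1621-1639.

T. Lindvall and L.C.G. Rogers (1986), Coupling of multidimensional diffusions by reflection. Ann. Prob. **14**, 860-872.

S. Manecke and R. Sanyal (2020), Inscribable fans I: inscribed cones, virtual polytopes, and routed particle trajectories. arXiv:2012.07724.

D. Revuz and M. Yor (1999), Continuous martingales and Brownian motion, 3rd ed. Springer-Verlag, Berlin.

G.O. Roberts and J.S. Rosenthal (1996), Quantitative bounds for convergence rates of continuous time Markov processes. Electron. J. Prob. **1**, Paper no. 9, 1-21.

R. Schneider (2014), Convex bodies: the Brunn-Minkowski theory, 2nd ed. Cambridge University Press.
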